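\documentclass{amsart}
\usepackage{amssymb,mathrsfs,enumitem,thmtools,thm-restate,hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{counterexample}
\declaretheorem[sibling=theorem,style=remark]{remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Jp}{\mathscr J_p}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\omin}{\omega_{\min}}
\newcommand{\dm}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Unif}{Unif}

\begin{document}

\title[Strict Monotonicity for Sobolev Budgets]{The Critical Exponent for
Strict Monotonicity in Monge-Kantorovich Fitting}
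\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $J(\ell)$ be the least Monge-Kantorovich $p$-cost of moving a probability
measure $\rho$ on $\R^n$ onto the image of a map of $m<n$ variables whose
$W^{k,q}$ norm is at most $\ell$. Kobayashi, Hayase, and Kim asked whether $J$
is strictly decreasing. They obtained a conditional answer, which assumes that
the \emph{barycenter field} of an optimizer is nontrivial, and they conjectured
that this assumption always holds.

We show that for $p>1$, strict monotonicity holds for all targets and domains
if and only if $p>2-2/(k-m/q)$. The same is true for $p=1$ among targets that
do not charge the boundary of the ambient domain. We also find the exact
threshold for densities in each $L^\sigma$; bounded densities always give
strict monotonicity.

We prove the nontriviality conjecture for every target when
$p>2-2/(k\max\{2,q/(q-1)\})$, which includes all $p\ge2$, and for every
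$p\ge1$ when the density is bounded. In these cases $J$ is locally
bi-Lipschitz. For each $p<2$, the conjecture is false once $k$ is large, even
for absolutely continuous targets.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
\emph{A straight road runs midway between two rows of houses. Can a slight bend
bring it closer to the average resident?} To first order it cannot, since one
row loses what the other gains. But a bump of height $A$ and width $r$ also
tilts the road by an angle of about $A/r$. This helps both rows, saving each
nearby resident about $A^2/r^2$.

Now add a third row of houses on the road itself, and charge each resident the
$p$\textsuperscript{th} power of their distance to the road. Near the bump, the
new residents each lose about $A^p$. So the bump pays off only if it is narrow.
On the other hand its $W^{k,q}$ norm is about $Ar^{-s}$, where $s=k-1/q$, so a
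small budget forces $r\gg A^{1/s}$. We are left comparing a gain of at most
$A^{2-2/s}$ with a loss of $A^p$.

This heuristic suggests that extra budget can be useless when $p\le2-2/s$, and
only then. We will prove this in all dimensions, with no assumption that the
optimizers are smooth, immersed, or injective.

\subsection{The Problem and Hypotheses}
We work in the setting of Kobayashi, Hayase, and Kim \cite{KHK}. The following
are assumed throughout.
\begin{enumerate}[label=(H.\arabic*),leftmargin=4em]
\item $X\subseteq\R^m$ is the closure of a bounded, connected open set with
  $C^1$ boundary.
\item $\Omega\subseteq\R^n$, $n>m$, is compact and convex with nonempty
  interior, and $\rho$ is a Borel probability measure on $\Omega$.
\item $k\ge1$ is an integer, $1<q<\infty$, and $kq>m$.
\item $1\le p<\infty$.
\end{enumerate}
For $f\in W^{k,q}(X;\Omega)$ with image $Y=f(X)$, the objective and the
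constraint are
\[
  \Jp(f)=\int_\Omega d(\omega,Y)^p\,d\rho(\omega),\qquad
  \|f\|=\Big(\sum_{j=1}^n\sum_{|\alpha|\le k}
  \|D^\alpha f^j\|_{L^q(X)}^q\Big)^{1/q}.
\]
Equivalently, $\Jp(f)$ is the least $p$-cost of transporting $\rho$ to a measure
on $Y$. The smallest value $\lmin$ of $\|f\|$ is attained by a constant map
$\omin\in\Omega$. For $\ell\ge\lmin$ put
\[
  J(\ell)=\min\{\Jp(f)\mid f\in W^{k,q}(X;\Omega),\ \|f\|\le\ell\}.
\]
Minimizers exist and are called \emph{$\ell$-optimizers}, and $J$ is continuous
and nonincreasing \cite[\S3]{KHK}.

\subsection{Discussion of Main Results}
The first variation of $\Jp$ is described in \cite{KHK} by the following
object.

\begin{definition}[Barycenter Field]
Let $\Gamma(f)$ be the set of probability measures $\gamma$ on $\Omega\times X$
with first marginal $\rho$ such that $|\omega-f(x)|=d(\omega,Y)$ for
$\gamma$-a.e.\ $(\omega,x)$. For $\gamma\in\Gamma(f)$ let $\nu$ be its second
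marginal and $\{\gamma_x\}$ its disintegration over $\nu$. Writing
$e=e(\omega,x)=\omega-f(x)$, the \emph{barycenter field} is
\[
  F_\gamma(x)=\int p|e|^{p-2}e\,d\gamma_x(\omega),
\]
where $|e|^{p-2}e=0$ if $e=0$. It is \emph{trivial} if it vanishes $\nu$-a.e.
\end{definition}

The fields in \cite{KHK} are those for which $\gamma$ comes from a measurable
closest-point selection. In particular $\Gamma(f)\neq\varnothing$.

The Local Improvement theorem of \cite[\S4.4]{KHK} says that $f$ is not a local
minimizer of $\Jp$, \emph{provided} that such a field is nontrivial and
$\nu(f^{-1}(\partial\Omega))=0$, with a further condition on $\rho$ when $p=1$.
That paper leaves open whether $J$ is strictly decreasing and whether optimizers
use their whole budget, and it conjectures that optimizers always have
nontrivial fields \cite[\S\S1.5, 3.2]{KHK}. To state our answers, set
\begin{equation}\label{eq:exponents}
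  s=k-\frac mq,\quad p_*=2-\frac2s,\qquad
  \bar q=\min\{q,2\},\quad \kappa=\frac{k\bar q}{\bar q-1},\quad
  p^\dagger=2-\frac2\kappa .
\end{equation}
Note that $p_*<p^\dagger$ and $1\le2/\bar q\le p^\dagger<2$.

\begin{definition}[Thinness]
For $a\in\R$, we call $\rho$ \emph{$a$-thin at $f$} if
\[
  \rho(\{d(\cdot,Y)\le t\})=o(t^{a-p})\quad\text{as }t\to0^+ .
\]
\end{definition}

When $p>a$ this holds for every $\rho$ and every $f$. Our first theorem makes no
assumption on the barycenter field.

\begin{restatable}[Local Improvement]{theorem}{thmlocal}\label{thm:local}
Let $f\in W^{k,q}(X;\Omega)$ with $\Jp(f)>0$, and suppose $\rho$ is $p_*$-thin
at $f$, as is automatic if $p>p_*$. If $p=1$, suppose also that
$\rho(Y\cap\partial\Omega)=0$. Then for every $\eps>0$ there is
$g\in W^{k,q}(X;\Omega)$ with
\[
  \|g-f\|<\eps\qquad\text{and}\qquad\Jp(g)<\Jp(f).
\]
\end{restatable}

For $p\le p_*$, the theorem becomes false if the $o$ in the thinness condition
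is relaxed to $O$ (Remark~\ref{rem:local-min}). For $1\le\sigma\le\infty$, write
$\rho\in L^\sigma$ if $\rho$ has a Lebesgue density in $L^\sigma$, and put
\[
  p_\sigma=p+(n-m)(1-1/\sigma).
\]

\begin{restatable}[Sharp Strict Monotonicity]{theorem}{thmmono}\label{thm:mono}
Fix $m,n,k,q,p$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $p>p_*$, with $\rho(\partial\Omega)=0$ if $p=1$; or that
  $\rho\in L^\sigma$ and $p_\sigma\ge p_*$. If $J(\ell)>0$, then
  $J(\ell')<J(\ell)$ for all $\ell'>\ell$, and every $\ell$-optimizer has norm
  exactly $\ell$.
\item If $p\le p_*$, there are $X$, $\Omega$, and $\rho$ with
  $\rho(\partial\Omega)=0$ for which $J$ is a positive constant on a
  nondegenerate interval. Each budget in this interval has an optimizer all of
  whose barycenter fields are trivial. If $p_\sigma<p_*$, one can take
  $\rho\in L^\sigma$.
\end{enumerate}
\end{restatable}

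For example, if $k\le2$ then $p_*<1$, so there is no restriction on $p$. For
planar $W^{3,2}$ curves the threshold is $p_*=6/5$.

Part (ii) disproves the nontriviality conjecture in its full generality. The
next theorem proves it in a large range. Two degenerate cases must be excluded:
the field is trivial if $J(\ell)=0$, and it can be trivial at $\ell=\lmin$, where
the only competitor is a constant.

\begin{restatable}[Nontriviality]{theorem}{thmfield}\label{thm:field}
Suppose that $p>p^\dagger$, or that $\rho\in L^\sigma$ and
$p_\sigma>p^\dagger$. Let $I=\{\ell>\lmin\mid J(\ell)>0\}$. Then $F_\gamma$ is
nontrivial for every $\ell\in I$, every $\ell$-optimizer $f$, and every
$\gamma\in\Gamma(f)$. Moreover, on each compact subinterval of $I$ there are
constants $0<c<C$ such that
\[
  c(\ell'-\ell)\le J(\ell)-J(\ell')\le C(\ell'-\ell)
  \qquad\text{for }\ell<\ell' .
\]
\end{restatable}

This covers every $\rho$ when $p\ge2$, and every $p\ge1$ when $\rho$ has a
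bounded density. Since $p_*\to2$ as $k\to\infty$, the exponents for which the
conjecture holds for all choices of the other data are exactly $p\ge2$. For
fixed $(m,k,q)$ we do not claim that $p^\dagger$ is optimal.

\subsection{Relationships with Existing Work}

\subsubsection{Length Constraints}
Delattre and Fischer \cite[Lemma 3.2]{DF} proved nontriviality, which they call
default of self-consistency, for curves of bounded length with $p=2$. For
connected sets of bounded $\mathcal H^1$ measure, it was proved by O'Brien,
Kobayashi, and Kim \cite{OKK} for $p=2$ and $p>(3+\sqrt5)/2$. O'Brien \cite{OB}
then treated a class of costs including $p=1$ and $p\ge2$. Both papers make mild
assumptions on the target. In these one-dimensional problems a short arc can be
attached to a competitor at small cost, an operation that is generally
unavailable when $k>1$. From \cite{DF} we take the idea of paying for a
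modification by contracting the whole map, which has no first-order effect on
the objective when the field is trivial.

\subsubsection{Principal Curves as Saddle Points}
For $p=2$, smooth curves with trivial field are the principal curves of Hastie
and Stuetzle \cite{HS}. Duchamp and Stuetzle \cite{DS} computed the second
variation and showed that planar principal curves of densities are saddle
points; see also \cite{Ge}. The observation that rapid oscillations lower the
objective goes back to their work. Here a second variation need not exist, since
$\rho$ is arbitrary and $f$ may be only H\"older continuous. We replace it by
the inequality in Proposition~\ref{prop:second}, which also respects the
constraint $f(X)\subseteq\Omega$. Theorem~\ref{thm:mono}(ii) shows that the
saddle point property can fail for $p<2$.

\subsubsection{Tools from Analysis}
The estimate \eqref{eq:interp} behind our counterexample is a variant of the
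pointwise interpolation inequalities of Maz'ya and Shaposhnikova \cite{MS}. In
Section~\ref{sec:field} we use Campanato's method of comparing polynomial
approximations across scales, and a count of bad cubes of the kind familiar from
multifractal analysis. We prove the versions that we need.

\section{Preliminaries}

We write $\dm=\diam\Omega$. The letters $c,C$ denote positive constants that may
change from line to line. We call $f$ \emph{improvable} if it satisfies the
conclusion of Theorem~\ref{thm:local}.

\subsection{The Sobolev Constraint}
Fix a bounded linear extension operator $W^{k,q}(X)\to W^{k,q}(\R^m)$, and use
the same letter for a map and its extension. We use the following standard
facts; see \cite{AF} for (S1) and (S2), \cite[Ch.~4]{BS} for (S3), and
\cite[\S\S2.5, 2.7]{Tr} for (S4).
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item $\|uw\|\le C\|u\|\|w\|$.
\item If $u\in W^{k,q}(\R^m)$, then $u\in W^{1,q_1}(\R^m)$ for some finite
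  $q_1>m$, and $u$ is $\beta$-H\"older for all $0<\beta<\min\{s,1\}$. If $s>1$,
  then $\|u\|_{C^1(\R^m)}\le C\|u\|_{W^{k,q}(\R^m)}$.
\item For each ball $B$ of radius $r$ there is a polynomial $P$ of degree less
  than $k$ with $\sup_B|u-P|\le Cr^s\|D^ku\|_{L^q(B)}$. If $s>1$, then
  $r\sup_B|Du-DP|$ obeys the same bound.
\item If $s<2$, then
  $\sup_x|u(x+h)+u(x-h)-2u(x)|\le C|h|^s\|u\|_{W^{k,q}(\R^m)}$. By density of
  $C_c^\infty$, the left side is therefore $o(|h|^s)$ as $h\to0$.
\end{enumerate}
For real $a,b$, the quantity $|a+b|^q+|a-b|^q-2|a|^q$ is at most $C|b|^q$ if
$q\le2$, and at most $C(|a|^{q-2}b^2+|b|^q)$ if $q>2$. Integrating and using
H\"older's inequality gives, for $u,\zeta$ in a bounded subset of $W^{k,q}$,
\begin{equation}\label{eq:smooth-norm}
  \min_\pm\|u\pm\zeta\|^q\le\|u\|^q+C\|\zeta\|^{\bar q}.
\end{equation}

\subsection{The Parameter Domain}
By (H.1), for every point of $X$ there are an open ball $U$ centered at that
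point, a unit vector $v$, and $h_0\in(0,1]$ such that
\begin{equation}\label{eq:segment}
  x+hv\in X^\circ\qquad\text{for all }x\in X\cap U,\ 0<h\le h_0 .
\end{equation}
Let $\mathcal Q_r$ be the standard tiling of $\R^m$ by half-open cubes of side
$r$. Write $3Q$ and $5Q$ for the concentric dilates of $Q\in\mathcal Q_r$. Let
$\chi_Q:\R^m\to[0,1]$ be smooth, equal to $1$ on $3Q$, supported in $5Q$, and
such that $|D^j\chi_Q|\le Cr^{-j}$ for $j\le k$. The cubes $5Q$ cover each point
$5^m$ times. Hence, for finite measures $\mu\ne0$ and $\mu'$ on $X$ and any
$r>0$, some $Q\in\mathcal Q_r$ satisfies
\begin{equation}\label{eq:pigeon}
  \mu(Q)>0\qquad\text{and}\qquad
  \mu'(5Q)\le5^m\,\frac{\mu'(X)}{\mu(X)}\,\mu(Q).
\end{equation}

\subsection{The Objective}
Let $\gamma\in\Gamma(f)$. For every continuous $g$ we have
$\Jp(g)\le\int|\omega-g(x)|^p\,d\gamma$, with equality for $g=f$. Expanding
$|e|^2\le|\omega-y|^2$ shows that, $\gamma$-a.e.,
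\begin{equation}\label{eq:one-sided}
  \ip e{y-f(x)}\le\tfrac12|y-f(x)|^2\qquad\text{for all }y\in Y .
\end{equation}
To pass from squared distances to $p$\textsuperscript{th} powers we use
\begin{equation}\label{eq:powers}
  a^p-b^p\ge a^{p-1}(a-b)\ge\tfrac12a^{p-2}(a^2-b^2)
  \qquad(0\le b\le a,\ a>0).
\end{equation}
Put $\mathcal R(d,\tau)=\tau^2(d+\tau)^{p-2}$, with $\mathcal R(0,0)=0$. This is
nondecreasing in $\tau$, and for $e,\xi\in\R^n$,
\begin{equation}\label{eq:taylor}
  |e-\xi|^p\le|e|^p-\ip{p|e|^{p-2}e}{\xi}+C\,\mathcal R(|e|,|\xi|).
\end{equation}
For $|\xi|\le|e|/2$ this is Taylor's theorem. Otherwise all terms are
$O(|\xi|^p)$, and $\mathcal R(|e|,|\xi|)$ is comparable to $|\xi|^p$. Thinness
controls the total remainder
\[
  \Theta(\tau)=\int\mathcal R(d(\omega,Y),\tau)\,d\rho(\omega).
\]

\begin{lemma}\label{lem:theta}
If $a<2$ and $\rho$ is $a$-thin at $f$, then $\Theta(\tau)=o(\tau^a)$ as
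$\tau\to0^+$.
\end{lemma}
\begin{proof}
If $p\ge2$ then $\Theta(\tau)=O(\tau^2)$. If $p<2$, then
$(d+\tau)^{p-2}\le\max\{d,\tau\}^{p-2}$, so
\[
  \Theta(\tau)\le(2-p)\,\tau^2\int_\tau^\infty
  \rho(\{d(\cdot,Y)\le t\})\,t^{p-3}\,dt .
\]
The integrand is $o(t^{a-3})$ at $0$ and is integrable at infinity. Thus the
integral is $o(\tau^{a-2})$.
\end{proof}

\begin{lemma}\label{lem:density}
If $\rho\in L^\sigma$ with $1\le\sigma<\infty$, then $\rho$ is $p_\sigma$-thin
at every $f\in W^{k,q}(X;\Omega)$.
\end{lemma}
\begin{proof}
Let $t\le1$ and let $f(x_1),\dots,f(x_N)$ be a maximal $2t$-separated subset of
$Y$. Suppose $N\ge2$, and let $B_i\subseteq\R^m$ be the largest open ball
centered at $x_i$ on which $|f-f(x_i)|<t$. These balls are disjoint, so their
radii are at most $\diam X$, and $f$ oscillates by at least $t$ on each. By (S2)
and the inequalities of Morrey and Young,
\[
  t^m\le C|B_i|^{1-m/q_1}\Big(\int_{B_i}|Df|^{q_1}\Big)^{m/q_1}
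  \le C\int_{B_i}(1+|Df|^{q_1}).
\]
Summing gives $N\le Ct^{-m}$, which also holds if $N=1$. The set
$Y_t=\{d(\cdot,Y)\le t\}$ is covered by $N$ balls of radius $3t$, so
$|Y_t|\le Ct^{n-m}$. Finally
$\rho(Y_t)\le\|\rho\|_{L^\sigma(Y_t)}|Y_t|^{1-1/\sigma}$, and the first factor
tends to $0$.
\end{proof}

Since $p_\infty\ge2$, the case $\sigma=\infty$ of
Theorems~\ref{thm:mono}(i) and~\ref{thm:field} follows from the case of large
finite $\sigma$.

\section{Variations Inside $\Omega$}

In this section we fix $f\in W^{k,q}(X;\Omega)$ and $\gamma\in\Gamma(f)$, and
write $F=F_\gamma$. Our perturbations pull $f$ toward a point $\omega_0\in\Omega$.
That is, they have the form $\eta(\omega_0-f)$ with $\eta:X\to[0,1]$. By
convexity the new map takes values in $\Omega$, and by (S1) the perturbation has
norm at most $C\|\eta\|$.

\subsection{Nontrivial Fields}
The first lemma is a version of the Local Improvement theorem of \cite{KHK}
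without the hypothesis on $f^{-1}(\partial\Omega)$. The perturbation is only as
smooth as $f$, which suffices for our purposes.

\begin{lemma}\label{lem:first}
Suppose $F$ is nontrivial. If $p=1$, suppose also that
$\gamma(\{e=0,\ F(x)\ne0\})=0$. Then there are $\omega_0\in\Omega$ and a smooth
$\eta:X\to[0,1]$ such that $\xi=\eta(\omega_0-f)$ satisfies
$\int|e-\xi(x)|^p\,d\gamma<\Jp(f)$. In particular $f$ is improvable.
\end{lemma}
\begin{proof}
If $F(x)\ne0$, then $\int\ip{F(x)}{p|e|^{p-2}e}\,d\gamma_x=|F(x)|^2>0$. So
$\ip{F(x)}{\omega-f(x)}>0$ for some $\omega$ in a fixed countable dense subset
of $\Omega$. Hence there is $\omega_0$ such that
$S=\{\ip F{\omega_0-f}>0\}$ has $\nu(S)>0$. For Borel $\eta:X\to[0,1]$,
dominated convergence shows that the right derivative of
$\tau\mapsto\int|e-\tau\eta(\omega_0-f)|^p\,d\gamma$ at $0$ is
\[
  -\int\eta\,\ip F{\omega_0-f}\,d\nu
  +1_{\{p=1\}}\int_{\{e=0\}}\eta\,|\omega_0-f|\,d\gamma .
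\]
This is negative for $\eta=1_S$ and is continuous in $\eta\in L^1(\nu)$. So it
is negative for some smooth $\eta:X\to[0,1]$, and a small multiple of this
$\eta$ works. By convexity, $\Jp(f+\tau\xi)<\Jp(f)$ for all $\tau\in(0,1]$.
\end{proof}

\subsection{Trivial Fields}
When the field is trivial, \eqref{eq:one-sided} improves to a two-sided bound.
This will substitute for the missing curvature bound on $Y$. For $N\in\mathbb N$
define the closed set
\[
  T_N=\{(\omega,x)\mid|\ip e{y-f(x)}|\le N|y-f(x)|^2\text{ for all }y\in Y\}.
\]

\begin{lemma}\label{lem:two-sided}
If $F$ is trivial, then $\gamma(\bigcup_NT_N)=1$.
\end{lemma}
\begin{proof}
Fix $x$ such that $F(x)=0$ and \eqref{eq:one-sided} holds $\gamma_x$-a.e. Let
$\mathcal N$ be the convex cone of all $w\in\R^n$ for which there is $N$ with
$\ip w{y-f(x)}\le N|y-f(x)|^2$ for all $y\in Y$. Under $\gamma_x$, the vector
$Z=|e|^{p-2}e$ lies in $\mathcal N$ a.s.\ and has mean zero. Let $V$ be a linear
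subspace of least dimension that contains $Z$ a.s.

If the convex cone $\mathcal N\cap V$ were not all of $V$, it would lie in a
half-space $\{\ip\cdot u\ge0\}$ with $u\in V\setminus\{0\}$. Then $\ip Zu$ would
be nonnegative with mean zero, hence zero a.s., contrary to the choice of $V$.
So $V\subseteq\mathcal N$, and $\pm e\in\mathcal N$ a.s.
\end{proof}

The next proposition reduces the second-order behavior of $\Jp$ to a question
about scalar functions. The parameter $t$ will be used to recover budget in
Section~\ref{sec:field}.

\begin{proposition}[Second-Order Inequality]\label{prop:second}
Suppose $F$ is trivial and $\Jp(f)>0$. There are $\omega_0\in\Omega$, a finite
measure $\mu\ne0$ on $X$, and constants $c,C>0$, $K\ge1$,
$\tau_0\in(0,\frac12]$ with the following property. For all continuous
$\eta:X\to[0,\tau_0]$ and $t\in[0,\tau_0]$, the map
\[
  g=f+\eta(\omega_0-f)+t(\omin-f)
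\]
takes values in $\Omega$ and satisfies
\begin{equation}\label{eq:second}
  \Jp(g)\le\Jp(f)+C\int\mathcal R(|e|,\eta(x)+t)\,d\gamma
  -c\int G_\eta\,d\mu ,
\end{equation}
where
\[
  G_\eta(x)=\max_{x'\in X}
  \big(|\eta(x')-\eta(x)|-K|f(x')-f(x)|^2\big)\ge0 .
\]
Moreover, $\supp\mu$ lies in a ball $U$ as in \eqref{eq:segment}.
\end{proposition}
\begin{proof}
\textbf{Step 1: the choices.} Take $(\omega_0,x_0)\in\supp\gamma$ with
$\omega_0\ne f(x_0)$, and put $b(\omega,x)=\ip e{\omega_0-f(x)}$. Then $b>0$
near $(\omega_0,x_0)$, so $\gamma(\{b>0\})>0$. Triviality gives
$\int|e|^{p-2}b\,d\gamma_x=0$ for $\nu$-a.e.\ $x$. Thus $\gamma_x$ charges both
$\{b>0\}$ and $\{b<0\}$ for a set of $x$ of positive $\nu$-measure. By
Lemma~\ref{lem:two-sided} we can fix $N$ so large that, with
$E_\pm=T_N\cap\{\pm b\ge1/N\}$, the measure
\[
  d\mu(x)=\min\{\gamma_x(E_+),\gamma_x(E_-)\}\,d\nu(x)
\]
is nonzero. Let $K=N(2N+4)$ and $\tau_0=\min\{1/2,1/(4N\dm^2)\}$. Each $g(x)$ is
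a convex combination of $f(x)$, $\omega_0$, and $\omin$, so it lies in $\Omega$.
The displacement $\xi=g-f$ satisfies $|\xi|\le(\eta+t)\dm\le1/(2N\dm)$.

\textbf{Step 2: keeping the old assignment.} By \eqref{eq:taylor} and
triviality,
\begin{equation}\label{eq:old}
  \int|\omega-g(x)|^p\,d\gamma
  \le\Jp(f)+C\int\mathcal R(|e|,\eta(x)+t)\,d\gamma .
\end{equation}

\textbf{Step 3: reassigning mass.} Fix $x$ and let $x'$ attain $G_\eta(x)$. Put
$\Delta\eta=\eta(x')-\eta(x)$ and $\Delta f=f(x')-f(x)$, so that
\[
  w:=g(x')-g(x)=\Delta\eta\,(\omega_0-f(x))+(1-\eta(x')-t)\,\Delta f .
\]
Let $E=E_+$ if $\Delta\eta\ge0$, and $E=E_-$ otherwise. For $(\omega,x)\in E$,
\begin{align*}
  |\omega-g(x)|^2-|\omega-g(x')|^2
  &=2\ip{e-\xi(x)}w-|w|^2\\
  &\ge2\ip ew-2|w|^2-|\xi(x)|^2\\
  &\ge\tfrac2N|\Delta\eta|-4\dm^2|\Delta\eta|^2
     -(2N+4)|\Delta f|^2-|\xi(x)|^2\\
  &\ge\tfrac1NG_\eta(x)-|\xi(x)|^2 .
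\end{align*}
On $E$ we have $|e|\ge1/(N\dm)$, hence $1/(2N\dm)\le|\omega-g(x)|\le\dm$. By
\eqref{eq:powers}, the nonnegative function
$|\omega-g(x)|^p-d(\omega,g(X))^p$ is therefore at least
$c\,(G_\eta(x)/N-|\xi(x)|^2)_+$ on $E$. Integrating against $\gamma_x$ and then
$\nu$ gives
\[
  \int|\omega-g(x)|^p\,d\gamma-\Jp(g)
  \ge c\int\big(\tfrac1NG_\eta-|\xi|^2\big)\,d\mu .
\]
Since $|e|$ is bounded below on $E_+$, we also have
\[
  \int|\xi|^2\,d\mu\le\int_{E_+}|\xi|^2\,d\gamma
  \le C\int\mathcal R(|e|,\eta(x)+t)\,d\gamma .
\]
Together with \eqref{eq:old}, this proves \eqref{eq:second}. As $G_\eta\ge0$, we
may finally restrict $\mu$ to a small ball around a point of its support.
\end{proof}

We will apply this to plane waves. With $\mu$, $K$ as above and $v$, $h_0$ from
\eqref{eq:segment}, an \emph{$r$-wave} is either of the functions
$\cos(\ip xv/r)$ and $\sin(\ip xv/r)$.

\begin{lemma}\label{lem:wave}
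Let $S\subseteq\supp\mu$ be a Borel set such that
\begin{equation}\label{eq:holder}
  |f(x')-f(x)|\le H|x'-x|^\beta\qquad\text{for all }x\in S,\ x'\in X .
\end{equation}
Suppose $0<h\le r\le h_0$ and $Ah/r\ge8KH^2h^{2\beta}$. Then there is an
$r$-wave $\phi$ such that
\[
  \int G_\eta\,d\mu\ge\frac{Ah}{16r}\,\mu(S)
\]
whenever, for one choice of sign, $\eta=A(1\pm\phi)$ at all points of $X$ within
distance $r$ of $S$.
\end{lemma}
\begin{proof}
We have $|\exp(ih/r)-1|\ge h/(2r)$. So at each $x$, one of the two $r$-waves
satisfies $|\phi(x+hv)-\phi(x)|\ge h/(4r)$. Choose $\phi$ so that this holds on
a subset of $S$ of measure at least $\mu(S)/2$. On that subset, taking
$x'=x+hv\in X$ gives $G_\eta(x)\ge Ah/(4r)-KH^2h^{2\beta}\ge Ah/(8r)$.
\end{proof}

\section{Local Improvements and Strict Monotonicity}

\thmlocal*

We use a localized wave when $s\ge2$ and a narrow spike when $s<2$.

\subsection{Waves}
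\begin{proof}[Proof of Theorem~\ref{thm:local} for $s\ge2$]
Fix $\gamma\in\Gamma(f)$. Here $p_*\ge1$, so if $p=1$ then thinness gives
$\gamma(\{e=0\})=\rho(Y)=0$. By Lemma~\ref{lem:first} we may thus assume that
$F_\gamma$ is trivial, and use Proposition~\ref{prop:second}. By (S2),
\eqref{eq:holder} holds on all of $X$ with $\beta=1$ and some $H\ge1$.

Fix $\delta\in(0,1)$. For small $r$ put $A=\delta r^s$ and $h=A/(8KH^2r)$; then
$h\le r$ because $s\ge2$. Apply \eqref{eq:pigeon}, with $\mu'$ the second
marginal of $\mathcal R(|e|,2A)\,d\gamma$. This gives $Q\in\mathcal Q_r$ with
$\mu(Q)>0$ and
\[
  \int_{\Omega\times5Q}\mathcal R(|e|,2A)\,d\gamma\le C\,\Theta(2A)\,\mu(Q).
\]
Take $\phi$ from Lemma~\ref{lem:wave} with $S=Q\cap\supp\mu$, and put
\[
  \eta=A\chi_Q(1+\phi),\qquad g=f+\eta(\omega_0-f).
\]
Then $\|g-f\|\le CAr^{-s}=C\delta$. Since $A^2/r^2=\delta^{2/s}A^{p_*}$,
inequality \eqref{eq:second} with $t=0$ gives
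\[
  \Jp(g)-\Jp(f)\le\mu(Q)\big(C\,\Theta(2A)-c\,\delta^{2/s}A^{p_*}\big).
\]
By Lemma~\ref{lem:theta} this is negative for small $r$. As $\delta$ was
arbitrary, $f$ is improvable.
\end{proof}

\subsection{Spikes}
When $s<2$, a spike of small norm can attract mass from a region much wider than
its base. In this subsection we fix $\beta$ with $s/2<\beta<\min\{s,1\}$. By
(S2), uniformly in $x$,
\begin{equation}\label{eq:small-osc}
  |f(x')-f(x)|^2\le C|x'-x|^{2\beta}=o(|x'-x|^s).
\end{equation}

\begin{lemma}\label{lem:spike}
Let $s<2$, $f\in W^{k,q}(X;\Omega)$, and $\gamma\in\Gamma(f)$. Suppose there is
a Borel set $E\subseteq\{e\ne0\}$ with $\gamma(E)>0$ such that, as $r\to0$,
\begin{equation}\label{eq:flat}
  \sup\big\{|\ip e{f(x')-f(x)}|\ \big|\
  (\omega,x)\in E,\ x'\in X,\ |x'-x|\le r\big\}=o(r^s).
\end{equation}
Then $f$ is improvable.
\end{lemma}
\begin{proof}
Take a point $(\omega_0,x_0)\in E$ in the support of $\gamma|_E$, and intersect
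$E$ with a small neighborhood of it. We may then assume that, on $E$,
$\ip e{\omega_0-f(x)}\ge b_0>0$ and $x$ lies in a ball $U$ as in
\eqref{eq:segment}. Let $\mu$ be the second marginal of $\gamma|_E$, and put
$\Lambda=5^m/\mu(X)$.

Fix $N\in\mathbb N$ and $\delta\in(0,1)$, and let $r$ be small. By
\eqref{eq:pigeon} there is $Q\in\mathcal Q_r$ with $\mu(Q)>0$ and
$\nu(5Q)\le\Lambda\mu(Q)$. Pick $x_1\in Q\cap X\cap U$. The open balls of radius
$r/(2N)$ centered at the points $x_1+jrv/N\in X$, $1\le j\le N$, are disjoint
and lie in $5Q$. So one of them, say $B$ with center $z$, has
$\nu(B)\le\Lambda\mu(Q)/N$. Let $A=\delta r^s$, and let $\eta$ be a rescaled
standard bump supported in $B$ with $0\le\eta\le A=\eta(z)$. Then
$g=f+\eta(\omega_0-f)$ satisfies $\|g-f\|\le CN^s\delta$.

For $(\omega,x)\in E$ with $x\in Q$, put
\[
  w=g(z)-f(x)=A(\omega_0-f(x))+(1-A)(f(z)-f(x)).
\]
Since $|z-x|\le Cr$, \eqref{eq:small-osc} and \eqref{eq:flat} give
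\[
  |e|^2-|\omega-g(z)|^2=2\ip ew-|w|^2\ge2Ab_0-o(r^s)\ge Ab_0
\]
for small $r$. As $b_0/\dm\le|e|\le\dm$, \eqref{eq:powers} yields
$d(\omega,g(X))^p\le|e|^p-cA$. For all other pairs we use
$d(\omega,g(X))^p\le|\omega-g(x)|^p\le|e|^p+CA\,1_B(x)$. Therefore
\[
  \Jp(g)-\Jp(f)\le A\,\mu(Q)\,(C\Lambda/N-c),
\]
with $c$ and $C$ independent of $N$, $\delta$, and $r$. Choose $N$ large, then
$\delta$ small, and then $r$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local} for $s<2$]
Fix $\gamma\in\Gamma(f)$. Cases 2 and 3 below are needed only because of $p=1$,
where a nontrivial field need not give a direction of descent.

\textbf{Case 1:} $F_\gamma$ is trivial. By Lemma~\ref{lem:two-sided} and
\eqref{eq:small-osc}, Lemma~\ref{lem:spike} applies to $E=T_N\cap\{e\ne0\}$ for
large $N$.

\textbf{Case 2:} $\gamma(\{e\ne0,\ x\in X^\circ\})>0$. Choose a set $E$ of
positive measure on which $e\ne0$, \eqref{eq:one-sided} holds, and
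$d(x,\partial X)$ is bounded below. For $(\omega,x)\in E$ and small $h\in\R^m$
let $u_\pm=\ip e{f(x\pm h)-f(x)}$. By \eqref{eq:one-sided} and
\eqref{eq:small-osc}, both $u_+$ and $u_-$ are at most $o(|h|^s)$. By (S4),
$|u_++u_-|=o(|h|^s)$. Hence $|u_\pm|=o(|h|^s)$ uniformly on $E$, and
Lemma~\ref{lem:spike} applies. This case uses no hypothesis on $\rho$.

\textbf{Case 3:} $\gamma(\{e\ne0,\ f(x)\in\Omega^\circ\})>0$. We reparametrize
to reach Case 2. Take $(\omega_0,x_0)\in\supp\gamma$ with
$\omega_0\ne f(x_0)\in\Omega^\circ$. Choose a ball $U$ around $x_0$ as in
\eqref{eq:segment}, so small that the extension of $f$ maps $U$ into $\Omega$.
Let $\chi\in C_c^\infty(U;[0,1])$ with $\chi(x_0)=1$. For small $\tau>0$, the
map $\Phi_\tau(x)=x+\tau\chi(x)v$ is a diffeomorphism of $\R^m$. It preserves
$U$, is the identity off $U$, and maps $X$ into $X$.

Hence $f_\tau=f\circ\Phi_\tau^{-1}$ maps $X$ into $\Omega$, and
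$f_\tau(X)\supseteq Y$. Also $\|f_\tau-f\|\to0$ as $\tau\to0$, because the
composition operators are uniformly bounded on $W^{k,q}(\R^m)$ and converge to
the identity on $C_c^\infty$. Fix $\tau$ with $\|f_\tau-f\|<\eps/2$. If
$\Jp(f_\tau)<\Jp(f)$ we are done. Otherwise the two values are equal, so the
image of $\gamma$ under $(\omega,x)\mapsto(\omega,\Phi_\tau(x))$ belongs to
$\Gamma(f_\tau)$. Since $\Phi_\tau(x)\in X^\circ$ for $x\in X$ near $x_0$,
Case 2 applies to $f_\tau$, which is therefore improvable.

\textbf{Case 4:} none of the above. Then $F_\gamma$ is nontrivial. Since Case 3
fails, $F_\gamma=0$ a.e.\ on $f^{-1}(\Omega^\circ)$, so
$\gamma(\{e=0,\ F_\gamma(x)\ne0\})\le\rho(Y\cap\partial\Omega)$. Thus
Lemma~\ref{lem:first} applies.
\end{proof}

\subsection{Consequences for $J$}

\thmmono*

\begin{proof}[Proof of \textup{(i)}]
Let $f$ be an $\ell$-optimizer with $J(\ell)>0$. The hypotheses of
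Theorem~\ref{thm:local} hold, by Lemma~\ref{lem:density} in the case
$\rho\in L^\sigma$. Hence $J(\ell')<\Jp(f)=J(\ell)$ for every $\ell'>\|f\|$.
This proves strict monotonicity. It also rules out $\|f\|<\ell$, since we could
then take $\ell'=\ell$.
\end{proof}

Part (ii) is proved in Section~\ref{sec:sharp}.

\section{The Barycenter Field of an Optimizer}\label{sec:field}

Theorem~\ref{thm:local} spends a little extra budget, so it does not contradict
the optimality of a map with trivial field. For that we must improve the map at
no net cost. If $f$ is nearly Lipschitz on a set of positive measure, a global
wave of very small amplitude will do. Otherwise some mass projects onto points
where $f$ is rough. Such points occupy few cubes, and a wave confined to those
cubes is cheap.

\subsection{Pointwise Regularity}
Let $r_j=2^{-j}$, and for $x\in X$ put
\[
  \mathcal E_j(x)=r_j^s\,\|D^kf\|_{L^q(B(x,r_j))},\qquad
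  \beta_f(x)=\liminf_{j\to\infty}\frac{\log\mathcal E_j(x)}{\log r_j}
  \in[s,\infty].
\]

\begin{lemma}\label{lem:campanato}
If $0<\beta<\min\{1,\beta_f(x)\}$, there is $H<\infty$ such that
$|f(x')-f(x)|\le H|x'-x|^\beta$ for all $x'\in X$.
\end{lemma}
\begin{proof}
Constants here may depend on $x$. Let $B_j=B(x,r_j)$. By (S3) there are
polynomials $P_j$ of degree less than $k$ with
$\sup_{B_j}|f-P_j|\le Cr_j^\beta$. Then
$\sup_{B_{j+1}}|P_{j+1}-P_j|\le Cr_j^\beta$. Equivalence of norms on polynomials
and scaling give $\sup_{B_{j+1}}|DP_{j+1}-DP_j|\le Cr_j^{\beta-1}$. Since
$\beta<1$, summing yields $\sup_{B_j}|DP_j|\le Cr_j^{\beta-1}$. So $f$
oscillates by at most $Cr_j^\beta$ on $B_j$.
\end{proof}

\subsection{Improvement at No Net Cost}

\thmfield*

\begin{proof}
By hypothesis and Lemma~\ref{lem:density}, there is $a\in(p^\dagger,2)$ such
that $\rho$ is $a$-thin at every map. From \eqref{eq:exponents},
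\begin{equation}\label{eq:arith}
  \kappa\ge2,\qquad(\kappa-k)\bar q=\kappa,\qquad
  a\kappa>2(\kappa-1),\qquad a\bar q>2 .
\end{equation}
Suppose that $f$ is an $\ell$-optimizer with $\ell\in I$, and that $F_\gamma$ is
trivial. Take $\omega_0$, $\mu$, and $K$ from Proposition~\ref{prop:second}.

\textbf{Step 1: a consequence of optimality.} Let $S,H,\beta,A,h,r,\phi$ be as
in Lemma~\ref{lem:wave}. Let $\chi:\R^m\to[0,1]$ be smooth and equal to $1$
within distance $r$ of $S$, and put $\eps=A\|\chi\phi\|$. We claim that if $A$
and $\eps$ are small enough, then
\begin{equation}\label{eq:key}
  \frac{Ah}r\,\mu(S)\le C\,(A+\eps^{\bar q})^a .
\end{equation}
Neither $C$ nor the required smallness depends on $S,h,r$, or $\chi$.

Let $t=C_1(A+\eps^{\bar q})$ and $\eta_\pm=A(1\pm\chi\phi)$. The corresponding
maps in Proposition~\ref{prop:second} are $g_\pm=u\pm\zeta$, where
\[
  u=(1-t)f+t\omin+A(\omega_0-f),\qquad\zeta=A\chi\phi\,(\omega_0-f).
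\]
We have $\|\zeta\|\le C\eps$ and, if $C_1$ is large,
\[
  \|u\|\le\ell-t(\ell-\lmin)+CA\le\ell-\tfrac12t(\ell-\lmin).
\]
By \eqref{eq:smooth-norm}, after increasing $C_1$,
\[
  \min_\pm\|g_\pm\|^q
  \le\ell^q-\tfrac12t\,\ell^{q-1}(\ell-\lmin)+C\eps^{\bar q}\le\ell^q .
\]
So one of $g_\pm$ is within budget, and its objective is at least $\Jp(f)$. For
that sign, \eqref{eq:second} gives $\int G_{\eta_\pm}\,d\mu\le C\,\Theta(2A+t)$.
Lemmas~\ref{lem:wave} and~\ref{lem:theta} now give \eqref{eq:key}.

Let $\beta_0\ge s>0$ be the $\mu$-essential infimum of $\beta_f$. We contradict
\eqref{eq:key} in each of two cases.

\textbf{Step 2: the case $\beta_0\ge1$.} By \eqref{eq:arith} we can choose
$\beta\in(\frac12,1)$ with
\[
  \theta:=\frac{2\beta(\kappa-1)}{2\beta-1}<a\kappa .
\]
By Lemma~\ref{lem:campanato}, \eqref{eq:holder} holds for some $H\ge1$ and some
$S\subseteq\supp\mu$ with $\mu(S)>0$. Take $\chi=1$ and $A=r^\kappa$, and define
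$h$ by $h^{2\beta-1}=r^{\kappa-1}/(8KH^2)$. Then $Ah/r=8KH^2h^{2\beta}$, and
$h\le r$ because $\kappa-1\ge2\beta-1$. Also $\eps\le Cr^{\kappa-k}$, so
$\eps^{\bar q}\le Cr^\kappa$. Thus \eqref{eq:key} gives
$r^\theta\le Cr^{a\kappa}$ for all small $r$, which is false.

\textbf{Step 3: the case $\beta_0<1$.} By \eqref{eq:arith} we can choose
$0<\beta<\beta_0<\beta'<1$ so close together that
\begin{equation}\label{eq:beta}
  (2\beta-\beta')\,a\bar q>2\beta .
\end{equation}
By Lemma~\ref{lem:campanato}, \eqref{eq:holder} holds for some $H\ge1$ on a
Borel set $S_0\subseteq\supp\mu\cap\{\beta_f<\beta'\}$ with $\mu(S_0)>0$. Each
point of $S_0$ lies in infinitely many of the sets
\[
  S_j=\{x\in S_0\mid\mathcal E_j(x)>r_j^{\beta'}\},\qquad j\ge1 .
\]
By the Borel--Cantelli lemma, $\mu(S_j)\ge j^{-2}$ for infinitely many $j$. Take
such a $j$, large, and let $r=r_j$ and $S=S_j$.

If $Q\in\mathcal Q_r$ meets $S$, then $\int_{3Q}|D^kf|^q\ge r^{(\beta'-s)q}$. So
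there are at most $Cr^{-(\beta'-s)q}$ such cubes. Let $\chi=1-\prod(1-\chi_Q)$,
the product being over these cubes. The cubes $5Q$ have bounded overlap, so the
derivatives of $\chi\phi$ up to order $k$ are $O(r^{-k})$. Hence
\[
  \|\chi\phi\|^q\le Cr^{-(\beta'-s)q}\,r^{m-kq}=Cr^{-\beta'q}.
\]
Take $h=r$ and $A=8KH^2r^{2\beta}$. Then $\eps\le Cr^{2\beta-\beta'}$. Since
$(2\beta-\beta')\bar q\le2\beta$, \eqref{eq:key} gives
\[
  j^{-2}\,r_j^{2\beta}\le C\,r_j^{(2\beta-\beta')a\bar q}
\]
for infinitely many $j$, contradicting \eqref{eq:beta}. This proves
nontriviality.

\textbf{Step 4: the bounds on $J$.} Let $\ell<\ell'$ lie in a compact interval
$I_0\subseteq I$. If $f$ is an $\ell'$-optimizer and
$t=(\ell'-\ell)/(\ell'-\lmin)$, then $(1-t)f+t\omin$ has norm at most $\ell$ and
is uniformly within $t\dm$ of $f$. So $J(\ell)-J(\ell')\le p\,\dm^p\,t$, which
gives the upper bound.

If the lower bound fails, there are $\ell_j<\ell_j'$ in $I_0$ with
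$J(\ell_j)-J(\ell_j')=o(\ell_j'-\ell_j)$. By subdividing these intervals we may
assume $\ell_j'-\ell_j\to0$. Take $\ell_j$-optimizers $f_j$ and
$\gamma_j\in\Gamma(f_j)$. Along a subsequence, $\ell_j\to\ell\in I_0$,
$f_j\to f$ weakly in $W^{k,q}$ and uniformly, and $\gamma_j\to\gamma$ weakly.
Then $\|f\|\le\ell$ and $\int|\omega-f(x)|^p\,d\gamma=J(\ell)$. So $f$ is an
$\ell$-optimizer and $\gamma\in\Gamma(f)$.

We have shown that $F_\gamma$ is nontrivial. If $p=1$, then $\rho(Y)=0$ because
$a>1$. Take $\eta$ and $\omega_0$ from Lemma~\ref{lem:first}, and put
$\xi_j=\eta(\omega_0-f_j)$. There are $c,C>0$ such that, for large $j$,
\[
  \|\xi_j\|\le C,\qquad
  \int|\omega-f_j(x)-\xi_j(x)|^p\,d\gamma_j\le J(\ell_j)-c .
\]
By convexity, $J(\ell_j+C\tau)\le\Jp(f_j+\tau\xi_j)\le J(\ell_j)-c\tau$ for
$\tau\in[0,1]$. Taking $\tau=(\ell_j'-\ell_j)/C$ gives a contradiction.
\end{proof}

\section{Sharpness of the Critical Exponent}\label{sec:sharp}

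In this section $1\le p\le p_*$, which forces $s\ge2$ and $k\ge3$. Write points
of $\R^n$ as $(y,z)\in\R^m\times\R^{n-m}$. Let $\iota(x)=(x,0)$, and let $B$ be
the closed unit ball of $\R^m$. We consider targets
$\rho=\Unif_B\otimes\lambda$, where $\lambda$ is a probability measure on
$\{|z|\le1\}$ that is invariant under $z\mapsto-z$ and satisfies
\begin{equation}\label{eq:thick}
  \lambda(\{|z|\le t\})\ge\tfrac12\,t^{p_*-p}\qquad\text{for }0<t\le1 .
\end{equation}

\subsection{Stability of the Plane}

\begin{proposition}\label{prop:plane}
There is $\eps>0$, independent of $\lambda$, such that every
$\zeta\in W^{k,q}(\R^m;\R^n)$ of norm at most $\eps$ satisfies
\[
  \int d\big(\omega,(\iota+\zeta)(\R^m)\big)^p\,d\rho(\omega)
  \ge\int|z|^p\,d\lambda(z).
\]
\end{proposition}
\begin{proof}
Constants in this proof depend only on $m,n,k,q,p$. Write $\iota+\zeta=(T,u)$,
and let $\Sigma$ be its image. By (S2), $|\zeta|+|D\zeta|\le C_0\eps$, and we
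assume $C_0\eps\le\frac12$. Then $T$ is a $C^1$ diffeomorphism of $\R^m$, and
both $T$ and $T^{-1}$ are $2$-Lipschitz. Put $V=T^{-1}(B)$ and
\[
  M=\big(\mathcal M(1_V|u|^{1/2})\big)^2,
\]
where $\mathcal M$ is the centered Hardy--Littlewood maximal operator. Then
$M\le C_0\eps$. Since $\mathcal M$ is bounded on $L^{2p_*}$,
\begin{equation}\label{eq:maximal}
  \int_VM^{p_*}\,dx\le C\int_V|u|^{p_*}\,dx .
\end{equation}

\textbf{Step 1: interpolation.} We claim that for $x\in V$ and $x'\in\R^m$,
\begin{equation}\label{eq:interp}
  |u(x')-u(x)|\le L(x)\,|x'-x|+C\eps|x'-x|^2,\qquad
  L:=C\eps^{1/s}M^{1-1/s}.
\end{equation}
Let $0<r\le1$. The set $B\cap B(Tx,r/2)$ contains a ball of radius $r/4$, so
$V\cap B(x,r)$ contains a ball $B'$ of radius $r/8$. Every polynomial $P$ of
degree less than $k$ satisfies
\[
  r\sup_{16B'}|DP|\le C\Big(r^{-m}\int_{B'}|P|^{1/2}\Big)^2 .
\]
Indeed, after rescaling, both sides are continuous, homogeneous functions of
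degree one on a finite-dimensional space, and the right side vanishes only at
$P=0$. Apply this to the polynomial that (S3) gives for $u$ on
$B(x,r)\subseteq16B'$. On $B'$ it satisfies
$|P|^{1/2}\le|u|^{1/2}+(C\eps r^s)^{1/2}$. With the gradient bound in (S3), we
obtain
\begin{equation}\label{eq:gradient}
  r\sup_{B(x,r)}|Du|\le C\big(M(x)+\eps r^s\big).
\end{equation}
Define $r_0\in[0,1]$ by $C_0\eps r_0^s=M(x)$. If $0<|x'-x|\le r_0$, use
\eqref{eq:gradient} with $r=r_0$ to get the first term of \eqref{eq:interp}. If
$r_0<|x'-x|\le1$, use it with $r=|x'-x|$ to get the bound
$C\eps r^s\le C\eps r^2$. If $|x'-x|>1$, use $|u|\le C_0\eps$. This proves
\eqref{eq:interp}.

\textbf{Step 2: the gain from tilting.} Let $\omega=(Tx,z)$ with $x\in V$ and
$|z|\le1$, and put $a=|z-u(x)|\le2$. For $x'\in\R^m$ with $|x'-x|=r$, and for
small $\eps$,
\begin{align*}
  |\omega-(Tx',u(x'))|^2
  &\ge\tfrac14r^2+a^2-2a(Lr+C\eps r^2)\\
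  &\ge a^2+\tfrac18r^2-2aLr\ \ge\ a^2(1-8L^2),
\end{align*}
where $L=L(x)$. As $L\le C\eps$, we may assume $8L^2\le1$. Since $p\le2$, it
follows that
\[
  d(\omega,\Sigma)^p\ge a^p(1-8L^2)
  \ge|z-u(x)|^p-C\eps^{2/s}M(x)^{p_*}.
\]

\textbf{Step 3: the loss from displacement.} The quantity
$\frac12(|z-u|^p+|z+u|^p)-|z|^p$ is nonnegative by convexity. If $|z|\le|u|/3$,
it is at least $(2^p-1)3^{-p}|u|^p\ge|u|^p/9$. By symmetry and
\eqref{eq:thick},
\[
  \int\big(|z-u(x)|^p-|z|^p\big)\,d\lambda(z)\ge c\,|u(x)|^{p_*}.
\]

Now integrate over $y=Tx\in B$. The Jacobian of $T$ lies between $2^{-m}$ and
$2^m$, so
\[
  \int d(\omega,\Sigma)^p\,d\rho-\int|z|^p\,d\lambda
  \ge c\int_V|u|^{p_*}\,dx-C\eps^{2/s}\int_VM^{p_*}\,dx .
\]
By \eqref{eq:maximal} this is nonnegative for small $\eps$.
\end{proof}

\subsection{A Plateau for $J$}
It remains to turn local minimality into global minimality. On a small parameter
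domain the higher derivatives dominate the norm, so every map within budget is
nearly affine. We use this to prove Theorem~\ref{thm:mono}(ii).

\begin{counterexample}[Extra Budget Need Not Help]\label{cex:plateau}
Let $\Omega$ be the closed ball of radius $2$ about $0\in\R^n$, so that
$\lmin=0$. For $0<R\le1$ let $X=RB$ and $\rho_R=\Unif_B\otimes\lambda_R$, where
\begin{itemize}
\item if $p=p_*$, then
  $\lambda_R=\frac12\delta_0+\frac12\Unif_{\{|z|\le R\}}$;
\item if $p<p_*$, then $\lambda_R$ has density proportional to
  $|z|^{p_*-p-(n-m)}$ on $\{|z|\le R\}$.
\end{itemize}
In both cases \eqref{eq:thick} holds and $\rho_R(\partial\Omega)=0$. In the
second case, $\rho_R\in L^\sigma$ exactly when $p_\sigma<p_*$.

Let $f_R(x)=(x/R,0)$ and $\ell_R=\|f_R\|$. For $y\in B$, the point $(y,z)$ has
the unique closest parameter $x=Ry$. So $\Gamma(f_R)$ has a single element, and
its barycenter field is trivial by symmetry of $\lambda_R$. We claim that for
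every $\Lambda>1$ and all sufficiently small $R$,
\begin{equation}\label{eq:plateau}
  J(\ell)=\Jp(f_R)=\int|z|^p\,d\lambda_R>0
  \qquad\text{for all }\ell\in[\ell_R,\Lambda\ell_R].
\end{equation}
\end{counterexample}

\begin{proof}[Proof of \eqref{eq:plateau}]
Otherwise there are $R_j\to0$ and maps $f_j:R_jB\to\Omega$ with
$\|f_j\|\le\Lambda\ell_{R_j}$ and
\begin{equation}\label{eq:better}
  \int d(\omega,f_j(R_jB))^p\,d\rho_{R_j}
  <\int|z|^p\,d\lambda_{R_j}\le R_j^p .
\end{equation}
Put $g_j(x)=f_j(R_jx)$ for $x\in B$. Since $\ell_R\le CR^{m/q-1}$,
\[
  \|D^\alpha g_j\|_{L^q(B)}
  =R_j^{|\alpha|-m/q}\|D^\alpha f_j\|_{L^q(R_jB)}
  \le C\Lambda R_j^{|\alpha|-1}\qquad(1\le|\alpha|\le k).
\]
Also $|g_j|\le2$. Thus $(g_j)$ is bounded in $W^{k,q}(B)$, and its derivatives
of orders $2,\dots,k$ tend to $0$ in $L^q$. By Rellich's theorem, a subsequence
converges strongly in $W^{k,q}(B)$, and hence uniformly, to an affine map $g$.

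The measures $\rho_{R_j}$ converge weakly to $\Unif_B\otimes\delta_0$, so
\eqref{eq:better} gives $B\times\{0\}\subseteq g(B)$. Hence $g=\iota\circ\Psi$
for an affine bijection $\Psi$ of $\R^m$. Extend $g_j-g$ to $\R^m$ by a bounded
extension operator, and compose with $\Psi^{-1}$ to obtain $\zeta_j$. Then
$\zeta_j\to0$ in $W^{k,q}(\R^m;\R^n)$, and
$(\iota+\zeta_j)(\R^m)\supseteq g_j(B)=f_j(R_jB)$. For large $j$,
Proposition~\ref{prop:plane} contradicts \eqref{eq:better}.
\end{proof}

In particular, for $\ell_R<\ell\le\Lambda\ell_R$ the map $f_R$ is an
$\ell$-optimizer that does not use its whole budget.

\begin{remark}\label{rem:local-min}
Theorem~\ref{thm:local} is sharp for \emph{every} $X$ and $\Omega$. Choose an
affine bijection $\Psi$ with $\Psi(X)\supseteq B$. By the extension argument
above and Proposition~\ref{prop:plane}, $f=\iota\circ\Psi$ is a local minimizer
of $\Jp$ in $W^{k,q}(X;\R^n)$ for the target $\rho_1$. A similarity of $\R^n$
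moves both $f(X)$ and $\supp\rho_1$ into $\Omega^\circ$. In this example
$\Jp(f)>0$, and the mass within distance $t$ of $Y$ is $O(t^{p_*-p})$.
\end{remark}

\section{Conclusion}
Whether extra Sobolev budget improves the fit depends on two competing effects.
Tilting the image helps the mass that lies away from it, while displacing the
image harms the mass that lies close to it. The effects balance at
$p_*=2-2/(k-m/q)$, and this gives the exact range of strict monotonicity, both
for general targets and for $L^\sigma$ densities. Above the larger exponent
$p^\dagger$, the tilt can be paid for by a contraction, which forces optimizers
to have nontrivial barycenter fields.

Some questions remain. We have not determined whether the nontriviality
conjecture holds for arbitrary targets when $p_*<p\le p^\dagger$. We also do not
know whether plateaus of $J$, as opposed to local minimizers, occur on every
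parameter domain when $p\le p_*$.

\begin{thebibliography}{99}

\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev spaces}, 2nd ed.,
Academic Press, 2003.

\bibitem{BS} S.~C. Brenner and L.~R. Scott, \emph{The mathematical theory of
finite element methods}, 3rd ed., Springer, 2008.

\bibitem{DF} S.~Delattre and A.~Fischer, \emph{On principal curves with a length
constraint}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{56} (2020),
2108--2140; arXiv:1707.01326.

\bibitem{DS} T.~Duchamp and W.~Stuetzle, \emph{Extremal properties of principal
curves in the plane}, Ann. Statist. \textbf{24} (1996), 1511--1520.

\bibitem{Ge} S.~Gerber, \emph{Saddlepoints in unsupervised least squares},
arXiv:2104.05000 (2021).

\bibitem{HS} T.~Hastie and W.~Stuetzle, \emph{Principal curves}, J. Amer.
Statist. Assoc. \textbf{84} (1989), 502--516.

\bibitem{KHK} F.~Kobayashi, J.~Hayase, and Y.-H. Kim, \emph{Monge-Kantorovich
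fitting with Sobolev budgets}, arXiv:2409.16541 (2024).

\bibitem{MS} V.~Maz'ya and T.~Shaposhnikova, \emph{On pointwise interpolation
inequalities for derivatives}, Math. Bohem. \textbf{124} (1999), 131--148.

\bibitem{OB} L.~D. O'Brien, \emph{On the structure of optimal free Dirichlet
regions in mass transportation problems}, arXiv:2606.30826 (2026).

\bibitem{OKK} L.~O'Brien, F.~Kobayashi, and Y.-H. Kim, \emph{Structure of
average distance minimizers in general dimensions}, arXiv:2503.23256 (2025).

\bibitem{Tr} H.~Triebel, \emph{Theory of function spaces}, Birkh\"auser, 1983.

\end{thebibliography}

\end{document}
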